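# ON THE SEPARATION OF CONVEX POLYHEDRAL SETS WITH ANY NUMBER OF PARAMETRIC ROWS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Two full-dimensional convex polyhedral sets in $\mathbb R^n$ are given, and $k$ inequalities with parametric coefficients are divided between them. We describe the set of parameters for which the resulting sets are separable by the signs of explicit irreducible determinants. The case $k=1$ is due to Hladík. If the sets receiving parametric rows contain no line, our description is the smallest possible for every instance: each of its determinants divides a polynomial of any other description. If the given sets have a common interior point and the solution set is non-empty, the least possible degree of a description is $\min\{k,n+1\}$. We also find the homotopy type of the solution set with zero rows excluded, treat parameters in prescribed entries, and give an application in multiobjective linear programming.

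*Keywords*: convex polyhedra, parameters, separating hyperplane, solution set, semialgebraic set, homotopy type

*MSC 2020*: 90C31, 52B11, 14P10

## 1. Introduction

Many optimality conditions say that two convex polyhedral sets can be separated by a hyperplane. When the data are uncertain, one wants to know the *solution set*, which consists of the parameter values for which separation is possible. Hladík studied it for parameters on the right-hand side [8], in one column [9], and in one row [10] of the constraints. The main result of the last paper, [10, Theorem 4], gives the solution set for one parametric row by linear conditions indexed by vertices, extremal directions and lineality directions.

We allow any number $k$ of parametric rows, in one or both sets. Apart from the trivial cases in which the solution set is empty, we prove the following.

1. The solution set is given, for all parameter values including degenerate ones, by the signs of an explicit family $\mathcal D$ of irreducible determinants (Theorem 2).
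2. If the sets receiving parametric rows contain no line, every member of $\mathcal D$ divides a polynomial of every description (Theorem 3). Thus $\mathcal D$ is the unique minimal description by irreducible polynomials. For $k=1$ this also identifies the redundant linear forms in [10, Theorem 4].
3. If the interiors of the given sets meet, the least degree of a description is $\min\{k,n+1\}$ (Theorem 4). If the assumption of item 2 also holds and only prescribed entries are parameters, the least degree that suffices for all values of the other entries is the term rank of the pattern (Theorem 5).
4. With zero rows excluded, the solution set is homotopy equivalent to the difference of the given sets when only the first has parametric rows. It is homotopy equivalent to the sphere $S^{n-1}$ when both have them and their interiors meet (Theorem 6).

Several ingredients are known. The signs of all minors of the data decide the solvability of a linear system [1], so the mere existence of a determinantal description is classical. Our concern is to find exactly which polynomials are needed. The reduction to square subsystems is in the spirit of Shapley and Snow [13], and we handle degeneracy by the lexicographic perturbation of Charnes [3] and of Dantzig, Orden and Wolfe [4]. Our determinants are Chow forms of faces, which Seemann and Zaffalon [12] used to describe the subspaces that meet a polytope. Grimson and Kuijpers [6] obtained lower bounds for formulas expressing feasibility of a fully parametric system from hypersurfaces in the boundary of the feasibility set; Lemma 4 is the standard form of that argument. For varying right-hand sides, a classification by signs of linear forms is given by Fu, Li, Liang and Wang [5].

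We write $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{lin}$ for closure, interior, relative interior and linear span. The rows of a matrix $P$ listed in $I$ form the matrix $P_I$. The all-ones vector is $\mathbf 1$, and $e_i$ is a unit vector. Inequalities between vectors are componentwise, while $v\succ0$ (or $v\prec0$) means that the first non-zero entry of $v$ is positive (or negative). The dual of a cone $\mathcal C$ is $\mathcal C^*=\{u: u^Ty\ge0\ \forall y\in\mathcal C\}$. Faces of cones are non-empty and may be improper.

## 2. Basic definitions and theorems

We use the notion of separation from [10].

**Definition 1.** Two convex subsets of $\mathbb R^n$ are *separable* if both have dimension $n$ and they lie in opposite closed half-spaces of some hyperplane.

**Theorem 1** (see [11, Theorem 11.3]). *Two $n$-dimensional convex subsets of $\mathbb R^n$ are separable exactly when their interiors are disjoint.*

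Let $n\ge1$ and
$$\mathcal M_1=\{x\in\mathbb R^n: Ax\le b\},\qquad \mathcal M_2=\{x\in\mathbb R^n: Cx\le d\},\qquad \mathcal M_0=\mathcal M_1\cap\mathcal M_2 .$$
We add $p\ge1$ parametric rows to the first system and $q\ge0$ to the second. Put $k=p+q$, $K=K_0=\{1,\dots,k\}$, $K_1=\{1,\dots,p\}$ and $K_2=K\setminus K_1$. The parameters form a matrix $P\in\mathbb R^{k\times(n+1)}$ with rows $a_i^T=(-\lambda_i^T,\nu_i)$, and
$$\mathcal M_s(P)=\{x\in\mathcal M_s:\ \lambda_i^Tx\le\nu_i\ \ \forall i\in K_s\},\qquad s=0,1,2 .$$

**Definition 2.** The *solution set* $\mathcal S$ consists of all $P$ such that $\mathcal M_1(P)$ and $\mathcal M_2(P)$ are separable.

The setting of [10] is $p=1$, $q=0$. Throughout we assume that $\dim\mathcal M_1=\dim\mathcal M_2=n$, and that $\mathcal M_1\not\subseteq\mathcal M_2$ if $q=0$. These assumptions exclude only cases with $\mathcal S=\emptyset$. The data *overlap* if $\dim\mathcal M_0=n$. They are *line-free* if $\mathcal M_1$ contains no line and, in case $q\ge1$, neither does $\mathcal M_2$.

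**Definition 3.** A finite family of non-zero real polynomials *describes* a set $\mathcal X$ if $\mathcal X$ is a Boolean combination of sign conditions on these polynomials. The *degree* of the description is the largest degree in the family.

We pass to the polyhedral cones
$$\mathcal C_1=\{(x,\xi): Ax\le\xi b,\ \xi\ge0\},\quad \mathcal C_2=\{(x,\xi): Cx\le\xi d,\ \xi\ge0\},\quad \mathcal C_0=\mathcal C_1\cap\mathcal C_2$$
in $\mathbb R^{n+1}$. If a non-empty $\mathcal M_s$ contains no line, then $\mathcal C_s$ is pointed. For a polyhedral cone $\mathcal C$ and $J\subseteq K$ let
$$\begin{aligned}\mathcal F(\mathcal C,J)&=\{P:\ \exists z\in\mathcal C\ \text{ with } a_i^Tz>0\ \text{ for all } i\in J\},\\ \mathcal F'(\mathcal C,J)&=\{P:\ \exists z\in\mathcal C\ \text{ with } a_i^Tz>0\ \text{ for all } i\in J \text{ such that } a_i\ne0\}.\end{aligned}$$
The first set is open. The two sets agree on matrices without zero rows.

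**Lemma 1.** *We have*
$$\mathcal S=\bigl(\mathcal F'(\mathcal C_1,K_1)\cap\mathcal F'(\mathcal C_2,K_2)\bigr)\setminus\mathcal F'(\mathcal C_0,K)\tag{2.1}$$
*if the data overlap. Otherwise the same holds with the last set omitted.*

*Proof.* Let $\dim\mathcal M_s=n$. If $x\in\operatorname{int}\mathcal M_s(P)$, then every non-zero row indexed by $K_s$ is positive at $(x,1)$. Conversely, if the open cone on which these rows are positive meets $\mathcal C_s$, then it meets $\operatorname{int}\mathcal C_s$. Scaling to $\xi=1$ gives an interior point of $\mathcal M_s(P)$. Hence $\dim\mathcal M_s(P)=n$ if and only if $P\in\mathcal F'(\mathcal C_s,K_s)$. It remains to apply Theorem 1. □

Section 3 removes the quantifiers from (2.1), and Section 4 proves that the result is optimal. Parameters in prescribed entries are the subject of Section 5, the topology of $\mathcal S$ that of Section 6, and multiobjective programming that of Section 7.

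## 3. Solution set

We first treat a single polyhedral cone $\mathcal C$ of any dimension (Proposition 1). Then we discard the faces that are superfluous when $q=0$ (Lemma 3). Theorem 2 combines the two steps.

Let $L$ be the lineality space of $\mathcal C$, and fix a basis of $L$. A *cell* of $\mathcal C$ is the sum of a face of the pointed cone $\mathcal C\cap L^\perp$ and the span of a subset of this basis. Faces of $\mathcal C$ are cells, and so are facets of cells. The one-dimensional cells span $\operatorname{lin}\mathcal C$. If $\mathcal C$ is pointed, its cells are just its faces.

For each cell $G$ fix a matrix $B_G$, depending only on $\operatorname{lin}G$, whose columns form a basis of $\operatorname{lin}G$. For a list $I$ of $\dim G$ distinct row indices put
$$\Delta_{I,G}(P)=\det(P_IB_G),\qquad \Delta_{\emptyset,\{0\}}=1 .$$
Index sets are listed in increasing order. If $I\neq\emptyset$, the entries of $P_IB_G$ are independent linear forms in $P$, so $\Delta_{I,G}$ is irreducible of degree $|I|$. By the Cauchy–Binet formula, two such determinants are proportional only if they have the same index set and the same span. Let
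$$\mathcal D(\mathcal C,J)=\{\Delta_{I,G}:\ G\text{ a cell of }\mathcal C,\ I\subseteq J,\ |I|=\dim G\ge1\}.$$

For a facet $F$ of $G$, let $u_F$ be a linear form on $\operatorname{lin}G$ that vanishes on $F$ and is positive on $G\setminus F$. Let $[G:F]$ be the sign of the determinant of $(w,B_F)$ in the basis $B_G$, where $w\in G\setminus F$.

Suppose that $I=\{i_1<\dots<i_j\}$ and $\Delta_{I,G}(P)\ne0$. For a facet $F$ of $G$ and an index $r\notin I$ define $\sigma(F),\tau(r)\in\{-1,0,1\}^k$ by
$$\begin{aligned}\sigma(F)_{i_h}&=(-1)^{h-1}[G:F]\operatorname{sgn}\bigl(\Delta_{I\setminus\{i_h\},F}\,\Delta_{I,G}\bigr),\\ \tau(r)_{i_h}&=\operatorname{sgn}\bigl(\Delta_{I(i_h\to r),G}\,\Delta_{I,G}\bigr),\qquad \tau(r)_r=-1 .\end{aligned}$$
All other entries are zero, and $I(i_h\to r)$ is the list $I$ with $i_h$ replaced in place by $r$. Finally, let $z(\varepsilon)$ be the unique point of $\operatorname{lin}G$ with $a_i^Tz(\varepsilon)=\varepsilon^i$ for all $i\in I$.

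**Lemma 2.** *For all sufficiently small $\varepsilon>0$, the numbers $u_F(z(\varepsilon))$ and $a_r^Tz(\varepsilon)-\varepsilon^r$ are non-zero. The first is positive if and only if $\sigma(F)\succ0$, and the second is positive if and only if $\tau(r)\succ0$.*

*Proof.* Let $y_i$, $i\in I$, be the basis of $\operatorname{lin}G$ dual to the rows $a_i$. Then $z(\varepsilon)=\sum_{i\in I}\varepsilon^iy_i$. Write $y_{i_h}=\alpha w+B_F\beta$. Cramer's rule gives
$$\alpha=\frac{(-1)^{h-1}\Delta_{I\setminus\{i_h\},F}}{\det\bigl(P_I(w,B_F)\bigr)},$$
so $u_F(y_{i_h})$ has the sign $\sigma(F)_{i_h}$. These signs are not all zero because $u_F\neq0$.

Next, $a_r^TB_G=\sum_{i\in I}(a_r^Ty_i)\,a_i^TB_G$, whence $\Delta_{I(i\to r),G}=(a_r^Ty_i)\Delta_{I,G}$. Thus both numbers are non-zero polynomials in $\varepsilon$, and $\sigma(F)$ and $\tau(r)$ list the signs of their coefficients. □

**Definition 4.** Let $G$ be a cell of $\mathcal C$, $I\subseteq J$ and $|I|=\dim G$. The pair $(I,G)$ is *admissible* for $(\mathcal C,J)$ at $P$ if $\Delta_{I,G}(P)\ne0$ and $\tau(r)\succ0$ for every $r\in J\setminus I$ with $a_r\ne0$. It is *feasible* if, in addition, $\sigma(F)\succ0$ for every facet $F$ of $G$.

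**Proposition 1.** *A matrix $P$ belongs to $\mathcal F'(\mathcal C,J)$ if and only if some pair is feasible for $(\mathcal C,J)$ at $P$. The same holds for $\mathcal F(\mathcal C,J)$ if $\tau(r)\succ0$ is required for all $r\in J\setminus I$.*

*Proof.* Let $J'=\{i\in J:a_i\ne0\}$. If $(I,G)$ is feasible and $\varepsilon$ is small, Lemma 2 gives $z(\varepsilon)\in G$ and $a_i^Tz(\varepsilon)>0$ for all $i\in J'$.

Conversely, let $P\in\mathcal F'(\mathcal C,J)$ and $\varepsilon>0$. By scaling, the set
$$Z=\{z\in\mathcal C: a_i^Tz\ge\varepsilon^i\ \ \forall i\in J'\}$$
is non-empty. Take a cell $G$ of least dimension that meets $Z$. Take $z\in G\cap Z$ for which the set $T$ of indices with $a_i^Tz=\varepsilon^i$ is maximal.

Suppose that a non-zero $y\in\operatorname{lin}G$ is orthogonal to all $a_i$, $i\in T$. The line $z+\mathbb Ry$ contains a point $z'\in G$ lying in a cell of smaller dimension. Indeed, if $y\notin L$, the line leaves $G$ through a facet. If $y\in L$, we can move along it until one of the lineality coordinates of $G$ vanishes. By the choice of $G$, we have $z'\notin Z$. The last point of the segment $[z,z']$ in $Z$ then contradicts the maximality of $T$.

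Hence $T$ contains a set $I$ with $|I|=\dim G$ and $\Delta_{I,G}(P)\neq0$, and $z=z(\varepsilon)$. There are finitely many pairs $(I,G)$, so one of them occurs for arbitrarily small $\varepsilon$. By Lemma 2 it is feasible.

The last assertion follows because a zero row has $\tau(r)=-e_r$. □

Now let the data overlap and let $q=0$. Put $\mathcal R=\operatorname{cl}(\mathcal C_1\setminus\mathcal C_0)$. Call a facet $H$ of $\mathcal C_0$ *new* if its inner normal $c_H$ is negative somewhere on $\mathcal C_1$. New facets exist because $\mathcal C_0\neq\mathcal C_1$. Their union $\mathcal N$ satisfies
$$\mathcal N=\mathcal C_0\cap\mathcal R.\tag{3.1}$$
Indeed, $\mathcal C_0$ is cut out of $\mathcal C_1$ by the inequalities of the new facets, which gives "$\supseteq$". For "$\subseteq$", join a point of a new facet $H$ to a point of $\mathcal C_1$ at which $c_H$ is negative.

**Definition 5.** A face of $\mathcal C_0$ or $\mathcal C_1$ is *essential* if its relative interior meets $\mathcal R$.

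By (3.1), the essential faces of $\mathcal C_0$ are the faces of the new facets. A face of $\mathcal C_1$ either lies in $\mathcal C_0$ and is a face of $\mathcal C_0$, or does not lie in $\mathcal C_0$ and is essential.

**Lemma 3.** *Let $G\not\subseteq\mathcal C_0$ be a face of $\mathcal C_1$, let $G_0=G\cap\mathcal C_0$, and let $z\in\operatorname{lin}G\setminus\mathcal N$. Then $z\in G\setminus\mathcal C_0$ if and only if*

(a) *$u_F(z)\ge0$ for every essential facet $F$ of $G$, and*

(b) *either $\dim G_0<\dim G$, or $u_H(z)<0$ for some essential facet $H$ of $G_0$.*

*Proof.* Note that $G_0$ is a face of $\mathcal C_0$. If $\dim G_0<\dim G$, then $G\subseteq\mathcal R$. So all facets of $G$ are essential and $G_0\subseteq\mathcal N$, and the assertion follows.

Let $\dim G_0=\dim G$. If $z\in G\setminus G_0$, then (a) holds and $u_H(z)<0$ for some facet $H$ of $G_0$. For $y\in\operatorname{ri}H$ the segment $(y,z]$ lies in $G\setminus G_0$. Hence $y\in\mathcal R$, and $H$ is essential.

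Conversely, assume (a) and (b). Then $z\notin G_0$, and we must show that $z\in G$. Suppose not. Take $y\in\mathcal R\cap\operatorname{ri}H$, and let $w$ be the last point of $[y,z]$ in $G$. Some facet $F$ of $G$ has $u_F(w)=0>u_F(z)$. By (a) it is not essential, so $F\subseteq\mathcal C_0$ and $w\in G_0$. Thus $u_H(w)\ge0$, which forces $w=y$. Now $u_F$ is non-negative on $H$ and vanishes at $y\in\operatorname{ri}H$, so $H\subseteq F$. The two faces have equal dimension, hence $y\in\operatorname{ri}F$. This makes $F$ essential, a contradiction. □

We can now define the family $\mathcal D$.

* If the data do not overlap, $\mathcal D=\mathcal D(\mathcal C_1,K_1)\cup\mathcal D(\mathcal C_2,K_2)$.
* If they overlap, are line-free, and $q=0$, then $\mathcal D$ consists of the $\Delta_{I,G}$ with $G$ essential, $I\subseteq K$ and $|I|=\dim G\ge1$.
* In all other cases, $\mathcal D=\mathcal D(\mathcal C_0,K)\cup\mathcal D(\mathcal C_1,K_1)\cup\mathcal D(\mathcal C_2,K_2)$.

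**Theorem 2** (Description of the solution set). *The family $\mathcal D$ describes $\mathcal S$, and its degree is at most $\min\{k,n+1\}$. Explicitly:*

(1) *$P\in\mathcal S$ if and only if both $(\mathcal C_1,K_1)$ and $(\mathcal C_2,K_2)$ have a feasible pair at $P$ and, in case the data overlap, $(\mathcal C_0,K)$ has none.*

(2) *Let the data overlap and be line-free, and let $q=0$. Then $P\in\mathcal S$ if and only if both of the following conditions hold.*

(α) *No pair $(I,G)$ with $G$ an essential face of $\mathcal C_0$ is feasible for $(\mathcal C_0,K)$.*

(β) *Some pair $(I,G)$ with $G\not\subseteq\mathcal C_0$ is admissible for $(\mathcal C_1,K)$, has $\sigma(F)\succ0$ for all essential facets $F$ of $G$, and, if $\dim(G\cap\mathcal C_0)=\dim G$, has $\sigma(H)\prec0$ for some essential facet $H$ of $G\cap\mathcal C_0$.*

Here $\sigma(H)$ is formed for the pair $(I,G\cap\mathcal C_0)$, which has the same point $z(\varepsilon)$ as $(I,G)$.

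*Proof.* Part (1) follows from Lemma 1 and Proposition 1.

For (2), let $\Omega$ be the convex set on which all non-zero rows of $P$ are positive. By Lemma 1, $P\in\mathcal S$ if and only if $\Omega$ meets $\mathcal C_1$ and misses $\mathcal C_0$. Proposition 1, applied to each new facet, shows that (α) is equivalent to $\Omega\cap\mathcal N=\emptyset$.

If $P\in\mathcal S$, then (α) holds. A feasible pair $(I,G)$ for $(\mathcal C_1,K)$ has $z(\varepsilon)\in G\setminus\mathcal C_0$ for small $\varepsilon$, so Lemmas 2 and 3 give (β).

Conversely, assume (α) and (β). For small $\varepsilon$, admissibility gives $z(\varepsilon)\in\Omega$, so $z(\varepsilon)\notin\mathcal N$. By Lemmas 2 and 3, $z(\varepsilon)\in\mathcal C_1\setminus\mathcal C_0$. If $\Omega$ met $\mathcal C_0$, a segment in $\Omega\cap\mathcal C_1$ would contain a point of $\mathcal C_0\cap\mathcal R=\mathcal N$. Hence $P\in\mathcal S$.

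All these conditions depend only on the signs of members of $\mathcal D$ and on which rows vanish. The latter is also decided by $\mathcal D$. In (1), the one-dimensional cells of each of $\mathcal C_1,\mathcal C_2$ span $\mathbb R^{n+1}$. In (2), the essential rays span $\mathbb R^{n+1}$: take the rays of a new facet $H$ and a ray of $\mathcal C_1$ on which $c_H$ is negative. □

For $k=1$ only cells of dimension at most one occur. The one-dimensional cells correspond to vertices, extremal directions and lineality directions, and part (1) becomes [10, Theorem 4].

**Example 1.** Take the sets of [10, Example 1],
$$\mathcal M_1=\{x\in\mathbb R^2:x\le0\},\qquad \mathcal M_2=\{x\in\mathbb R^2:x_1\le5,\ x_2\le3,\ -x_1-x_2\le1\},$$
with $q=0$ and arbitrary $p$. The cone $\mathcal C_1$ is generated by $e_3,-e_1,-e_2$, and $\mathcal C_0$ by $e_3,\,e_3-e_1,\,e_3-e_2$. The only new facet is generated by $e_3-e_1$ and $e_3-e_2$. The ray $\mathbb R_+e_3$ is not essential. Up to constant factors, $\mathcal D$ consists of

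* the linear forms $\lambda_{i1},\ \lambda_{i2},\ \lambda_{i1}+\nu_i,\ \lambda_{i2}+\nu_i$;
* the quadratics $(\lambda_{i1}+\nu_i)(\lambda_{j2}+\nu_j)-(\lambda_{i2}+\nu_i)(\lambda_{j1}+\nu_j)$ for $i<j$;
* all minors of $P$ of order two and three.

There are $4p+4\binom p2+\binom p3$ of them. For $p=1$, condition (α) says that $\lambda_{11}+\nu_1\le0$, $\lambda_{12}+\nu_1\le0$ and $P\neq0$. Condition (β) says that $\lambda_{11}>0$ or $\lambda_{12}>0$. This is the simplified form reached at the end of [10, (5.6)].

## 4. Minimality of the description

We show that the hypersurfaces $\Delta_{I,G}=0$ occur in the boundary of $\mathcal S$. The following lemma turns this into a lower bound.

**Lemma 4.** *Let a family $\mathcal E$ describe a set $\mathcal X$. Then the product $f$ of its members vanishes on the boundary of $\mathcal X$.*

*Suppose further that $\Delta$ is irreducible and of degree at most one in each variable, that $\Delta(y^0)=0$ and $\nabla\Delta(y^0)\ne0$, and that all zeros of $\Delta$ near $y^0$ are boundary points of $\mathcal X$. Then $\Delta$ divides a member of $\mathcal E$.*

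*Proof.* Near a point with $f\ne0$ all signs are constant, which proves the first claim.

After renumbering the variables, write $\Delta=\alpha y_1+\beta$, where $\alpha,\beta$ do not involve $y_1$ and $\alpha(y^0)\ne0$. Division gives $\alpha^mf=g\Delta+r$ with $r$ free of $y_1$. The zeros of $\Delta$ near $y^0$ project onto an open set in the remaining variables, so $r=0$. Since $\Delta$ is irreducible and does not divide $\alpha$, it divides a factor of $f$. □

Let $G$ be a face of a polyhedral cone $\mathcal C$, let $I\subseteq J$, and let $|I|=\dim G=j\ge1$. The conjugate face $G^\diamond=\mathcal C^*\cap G^\perp$ spans $G^\perp$, and each $u\in\operatorname{ri}G^\diamond$ satisfies $G=\mathcal C\cap u^\perp$.

**Definition 6.** Let $z\in\operatorname{ri}G\setminus\{0\}$ and $u\in\operatorname{ri}G^\diamond$. A matrix $P$ is a *contact* for $(\mathcal C,J)$ with data $(I,G,z,u)$ if
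$$P_Iz=0,\qquad \operatorname{rank}P_IB_G=j-1,\qquad \sum_{i\in I}a_i=-u,\qquad a_r^Tz>0\quad\forall r\in J\setminus I .$$

Contacts exist for all such data. Write $z=B_G\zeta$, and take any $j\times j$ matrix $W$ with
$$\operatorname{rank}W=j-1,\qquad W\zeta=0,\qquad \mathbf 1^TW=0.\tag{4.1}$$
Choose all but the last row of $P_I$ so that their products with $B_G$ are the corresponding rows of $W$. Define the last one by $\sum_{i\in I}a_i=-u$, and put $a_r=z$ for $r\in J\setminus I$. Then $P_IB_G=W$. The rows outside $J$ are unrestricted.

**Lemma 5.** *Let $P$ be a contact.*

(1) *We have $\nabla\Delta_{I,G}(P)\ne0$. Every zero $P'$ of $\Delta_{I,G}$ near $P$ lies outside $\mathcal F(\mathcal C,J)$ and admits a point $z'\in G$ near $z$ with $P'_Iz'=0$ and $P'_{J\setminus I}z'>0$. In particular, $P'$ is a boundary point of $\mathcal F(\mathcal C,J)$.*

(2) *Every proper subset of the rows indexed by $I$ is linearly independent on $\operatorname{lin}G$. If $\mathcal C$ has full dimension in $\mathbb R^{n+1}$, all rows indexed by $J$ are non-zero.*

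(3) *If $G$ is not a linear subspace, then $\{y\in\mathcal C:P_Iy\ge0\}=\mathbb R_+z$.*

*Proof.* (1) The gradient of the determinant is non-zero at a matrix of corank one. For $P'$ as stated, $P'_IB_G$ has corank one, and its right and left kernels depend continuously on $P'$. The right kernel gives $z'$. The left kernel gives $t>0$ near $\mathbf 1$ such that $u'=-\sum_{i\in I}t_ia_i'$ lies in $G^\perp$ and is near $u$. Hence $u'\in G^\diamond$, so no $y\in\mathcal C$ has $P'_Iy>0$. Adding $\delta z'$, $\delta>0$, to each row indexed by $I$ yields a member of $\mathcal F(\mathcal C,J)$.

(2) The left kernel of $P_IB_G$ is spanned by $\mathbf 1$. This proves the first claim, and the second for $j\ge2$. If $j=1$, then $G^\diamond$ is a pointed cone of dimension $n\ge1$, so $u\ne0$.

(3) Such a point $y$ has $u^Ty\le0$. Hence $u^Ty=0$, so $y\in G$ and $P_Iy=0$. Thus $y\in\mathbb Rz$. Finally $-z\notin G$, since $z\in\operatorname{ri}G$ and $G$ is not a subspace. □

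The boundaries of the three sets in (2.1) may hide one another. The next lemma gives conditions under which a piece remains visible.

**Lemma 6.** *Let $G$ be a face of $\mathcal C_s$, $I\subseteq K_s$ and $|I|=\dim G\ge1$. Assume one of the following.*

(A) *$s\in\{1,2\}$ and $G$ is not a linear subspace. If $q=0$ and the data overlap, then moreover $G\not\subseteq\mathcal C_0$.*

(B) *$s=0$ and the data overlap. If $I\subseteq K_{s'}$ for some $s'\in\{1,2\}$, then the conjugate face $G^\diamond$ in $\mathcal C_0^*$ is not contained in $\mathcal C_{s'}^*$.*

*Then there is a contact $P$ for $(\mathcal C_s,K_s)$ near which $\mathcal S$ coincides with $\mathcal F(\mathcal C_s,K_s)$ in case* (A)*, and with its complement in case* (B)*. The point $z$ may be chosen freely in a non-empty relatively open subset of $G$, and then $W=P_IB_G$ freely subject to* (4.1).

*Proof.* The matrices constructed below have no zero row, so near them we may replace $\mathcal F'$ by $\mathcal F$ in Lemma 1.

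(A) If $q=0$ and the data do not overlap, any contact will do. If $q=0$ and they overlap, choose $z\notin\mathcal C_0$. If $q\ge1$, put $s'=3-s$ and take $y\in\mathcal C_{s'}$ that is not a multiple of $z$. Set all rows indexed by $K_{s'}$ equal to a vector $c$ with $c^Ty>0>c^Tz$. Then $P$ lies in the open set $\mathcal F(\mathcal C_{s'},K_{s'})$.

In the last two cases, Lemma 5(3) shows that $v=0$ is the only $v\in\mathcal C_0$ with $Pv\ge0$. By compactness of the unit sphere, this persists near $P$. So nearby matrices lie outside $\mathcal F(\mathcal C_0,K)$, and Lemma 1 gives the assertion.

(B) The set $I$ lies in at most one of $K_1,K_2$. If $I\subseteq K_{s'}$, choose $u\in\operatorname{ri}G^\diamond$ outside the closed cone $\mathcal C_{s'}^*$. By Lemma 1 and openness, it suffices to prove $P\in\mathcal F(\mathcal C_{s'},K_{s'})$ for $s'=1,2$. For this we need only find $v\in\mathcal C_{s'}+\operatorname{lin}G$ with $a_i^Tv>0$ for all $i\in I\cap K_{s'}$. Then $z+\delta v$ lies in $\mathcal C_{s'}$ and is a solution for small $\delta>0$.

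If $I\not\subseteq K_{s'}$, Lemma 5(2) provides such a $v$ in $\operatorname{lin}G$. If $I\subseteq K_{s'}$, take $y\in\mathcal C_{s'}$ with $u^Ty<0$, that is, $\mathbf 1^TP_Iy>0$. Since $P_I(\operatorname{lin}G)=\mathbf 1^\perp$, some $v\in y+\operatorname{lin}G$ makes $P_Iv$ a positive multiple of $\mathbf 1$. □

**Theorem 3** (Minimality of the description). *Let the data be line-free. Then every family that describes $\mathcal S$ contains a multiple of each member of $\mathcal D$.*

*Consequently, up to constant factors, $\mathcal D$ is the unique inclusion-minimal family of irreducible polynomials describing $\mathcal S$. No description has a smaller sum of degrees.*

*Proof.* By Lemmas 4, 5(1) and 6, it is enough to show that every member of $\mathcal D$ comes from a pair satisfying (A) or (B). All cones involved are pointed, so their cells are faces and no non-zero face is a subspace. If the data do not overlap, (A) always holds.

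Let the data overlap and $q\ge1$. The faces of $\mathcal C_1$ and $\mathcal C_2$ satisfy (A). Suppose that (B) fails for a face $G$ of $\mathcal C_0$, so that $I\subseteq K_{s'}$ and $G^\diamond\subseteq\mathcal C_{s'}^*$. Then
$$G'=\mathcal C_{s'}\cap(G^\diamond)^\perp=\mathcal C_{s'}\cap\operatorname{lin}G$$
is a face of $\mathcal C_{s'}$ with the same span as $G$. Thus $\Delta_{I,G}=\Delta_{I,G'}$, and $(I,G')$ satisfies (A).

Let the data overlap and $q=0$. An essential face $G$ of $\mathcal C_0$ lies in a new facet $H$, and $c_H\in G^\diamond\setminus\mathcal C_1^*$, so (B) holds. The remaining essential faces satisfy (A).

The consequences follow from Theorem 2, because the members of $\mathcal D$ are irreducible and pairwise non-proportional. □

The assumption on lines cannot be dropped. Take $k=1$ and overlapping sets with the same two-dimensional lineality space. Then $\mathcal D$ contains the linear forms given by a basis of that space, and any other basis serves equally well. The optimal degree, however, can be found without this assumption.

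**Theorem 4** (Degree of the solution set). *If the data overlap, the least degree of a description of $\mathcal S$ is $\min\{k,n+1\}$.*

*Proof.* Put $j=\min\{k,n+1\}$. Theorem 2 gives the upper bound. Let $L$ be the lineality space of $\mathcal C_0$, and note that $\dim L\le n$.

Suppose first that $\dim L<k$. We exhibit a pair with $|I|=j$ to which Lemma 6 applies.

* If $q\ge1$, take a $j$-dimensional face of $\mathcal C_0$ and a set $I$ meeting both $K_1$ and $K_2$. Then (B) holds.
* If $q=0$ and $k\le n$, take a $k$-dimensional face of a new facet. Then (B) holds.
* If $q=0$ and $k>n$, take $G=\mathcal C_1$. Then (A) holds.

By Lemmas 4 and 5(1), every description contains a multiple of a polynomial of degree $j$.

Now suppose that $\dim L\ge k$, so $j=k$. Matrices of rank $k$ on $L$ are dense and belong to $\mathcal F(\mathcal C_0,K)$. Hence every point of $\mathcal S$ is a boundary point of $\mathcal S$. Consider the polynomial map
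$$\varphi(a_1,\dots,a_{k-1},t,u)=\Bigl(a_1,\dots,a_{k-1},\,-u-\sum_{i<k}t_ia_i\Bigr),\qquad t\in\mathbb R^{k-1},\ u\in L^\perp ,$$
whose value is read as the list of rows of a matrix. If $t\ge0$ and $u\in\mathcal C_0^*$, this matrix is outside $\mathcal F(\mathcal C_0,K)$. It is then in $\mathcal S$ as soon as it lies in the open set $\mathcal F(\mathcal C_1,K_1)\cap\mathcal F(\mathcal C_2,K_2)$.

This happens at some point. For $q=0$, take all rows equal to $-c_H$, with $t=0$ and $u=c_H$, where $H$ is a new facet. For $q\ge1$, take a vector $h$ attaining both signs on $\mathcal C_0$, with rows $h$ in $K_1$, rows $-h$ in $K_2$, $t=e_1$ and $u=0$.

Since $\mathcal C_0^*$ has full dimension in $L^\perp$, the map $\varphi$ sends a non-empty open set into $\mathcal S$. By Lemma 4, any description therefore contains a polynomial $g$ with $g\circ\varphi=0$ identically.

The closure of the image of $\varphi$ contains each subspace $\{a_i=0\}$. For $i=k$, take $t=0$ and $u=0$. For $i<k$, replace the zero row by $-\delta a_k$, take $t=e_i/\delta$ and $u=0$, and let $\delta\to0$. Thus every monomial of $g$ contains a variable from each row, and $\deg g\ge k$. □

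## 5. Parameters in prescribed entries

Let $\Pi\subseteq K\times\{1,\dots,n+1\}$ be a non-empty pattern of entries. Its *term rank* $\rho$ is the largest number of its entries that lie in distinct rows and distinct columns. For a fixed matrix $P^0$ put
$$\mathcal S_\Pi(P^0)=\{\theta\in\mathbb R^\Pi:\ P^0+\theta\in\mathcal S\},$$
where $\theta$ is regarded as a matrix supported on $\Pi$.

**Theorem 5** (Degree for a pattern). *For every $P^0$, the set $\mathcal S_\Pi(P^0)$ has a description of degree at most $\rho$. If the data overlap and are line-free, then for some $P^0$ it has no description of smaller degree.*

*Proof.* By the Cauchy–Binet formula, $\Delta_{I,G}(P^0+\theta)$ is a linear combination of minors of $P^0+\theta$. Each of these has degree at most $\rho$ in $\theta$. So the first claim follows from Theorem 2.

For the second, choose entries $(i,\kappa(i))\in\Pi$, $i\in I$, in distinct columns, with $|I|=\rho$. Put $\pi(z)=(z_{\kappa(i)})_{i\in I}$. We first find a face $G$ such that $\Delta_{I,G}\in\mathcal D$ and $\pi$ maps $\operatorname{lin}G$ bijectively onto $\mathbb R^\rho$.

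Let $\mathcal C$ be a pointed polyhedral cone with $\pi(\operatorname{lin}\mathcal C)=\mathbb R^\rho$. Let $y\in\pi(\mathcal C)$ avoid every proper subspace of the form $\pi(\operatorname{lin}F)$, where $F$ is a face. The fibre $\mathcal C\cap\pi^{-1}(y)$ has a vertex, which lies in the relative interior of a face $G$. On $\operatorname{lin}G$ the map $\pi$ is injective because the point is a vertex, and surjective by the choice of $y$.

If $q\ge1$, apply this to $\mathcal C_0$. If $q=0$ and some new facet $H$ has $\pi(\operatorname{lin}H)=\mathbb R^\rho$, apply it to $H$. Otherwise $\ker\pi\subseteq\operatorname{lin}H$ for every new facet $H$. Then $\mathcal C_1\setminus\mathcal C_0$, which has non-empty interior, is a union of fibres of $\mathcal C_1$. Apply the argument to $\mathcal C_1$ with $y\in\pi(\mathcal C_1\setminus\mathcal C_0)$ to obtain a face not contained in $\mathcal C_0$.

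By the proof of Theorem 3, we may assume that $(I,G)$ satisfies (A) or (B). Change the basis $B_G$ so that $\pi B_G$ is the identity matrix $E$. Choose $z$ in Lemma 6 so that $\zeta=\pi(z)$ has no zero entry, and take
$$W=(\rho E-\mathbf 1\mathbf 1^T)\operatorname{diag}(\zeta)^{-1},$$
which satisfies (4.1). Let $P^0$ be the resulting contact.

Restrict $\theta$ to the $\rho$ chosen entries. This does not increase the degree of a description. With $\eta_i=\rho+\zeta_i\theta_i$ we get
$$\Delta_{I,G}(P^0+\theta)=\det(W+\operatorname{diag}\theta)=\frac1{\prod_i\zeta_i}\Bigl(\prod_i\eta_i-\sum_i\prod_{r\ne i}\eta_r\Bigr).$$
This polynomial has degree $\rho$. It is irreducible: it is linear in any one variable $\eta_i$, and its two coefficients are coprime, since one is a monomial none of whose variables divides the other. At $\theta=0$ it vanishes, and the partial derivatives of the bracket with respect to the $\eta_i$ equal $\rho^{\rho-2}\neq0$.

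Let $\theta$ be a zero near the origin, and take $z'$ from Lemma 5(1). The matrix $P^0+\theta$ is outside $\mathcal F(\mathcal C_s,K_s)$. Adding $\delta z'_{\kappa(i)}$ to each $\theta_i$, with $\delta>0$, moves it into this set, because row $i\in I$ then takes the value $\delta(z'_{\kappa(i)})^2>0$ at $z'$. By Lemma 6, $\theta$ is a boundary point of the restricted solution set. Lemma 4 completes the proof. □

A pattern has $\rho=1$ exactly when it lies in one row or in one column, the right-hand side counting as a column. Thus, for overlapping line-free data, the three positions of parameters studied in [8], [9] and [10] are the only ones for which linear conditions always suffice.

## 6. Homotopy type of the solution set

Let $\mathcal S^\circ$ consist of the members of $\mathcal S$ without zero rows. For overlapping data with $k=1$ we have $\mathcal S^\circ=\mathcal S$.

We use the following form of Smale's theorem [14]. *A proper continuous surjection between locally closed semialgebraic sets, whose fibres are contractible semialgebraic sets, is a homotopy equivalence.* Smale's theorem gives isomorphisms of homotopy groups over each component, and semialgebraic sets are locally contractible and have the homotopy type of simplicial complexes [2, Chapter 9].

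**Theorem 6** (Homotopy type of the solution set).

(1) *If $q=0$, then $\mathcal S^\circ$ is homotopy equivalent to $\mathcal M_1\setminus\mathcal M_2$, for every $p$.*

(2) *If $q\ge1$ and the data overlap, then $\mathcal S^\circ$ is homotopy equivalent to $S^{n-1}$.*

(3) *If $q\ge1$ and the data do not overlap, then $\mathcal S^\circ$ is contractible.*

*Proof.* Identify $h\in\mathbb R^{n+1}$ with the affine function $h(x)=h^T(x,1)$. By Lemma 1, $\mathcal S^\circ$ is the difference of two open semialgebraic sets. Put
$$\mathcal Y=\{(P,h):\ P\in\mathcal S^\circ,\ \|h\|=1,\ h\ge0\text{ on }\mathcal M_1(P),\ h\le0\text{ on }\mathcal M_2(P)\}.$$
This set is closed in $\mathcal S^\circ\times S^n$. Indeed, since $P$ has no zero row, an interior point of $\mathcal M_s(P)$ belongs to $\mathcal M_s(P')$ for all $P'$ near $P$, and interior points are dense in $\mathcal M_s(P)$.

Thus the projection $\mathcal Y\to\mathcal S^\circ$ is proper and surjective. Each fibre is the intersection of the unit sphere with a non-zero pointed convex cone, so it is contractible. Hence $\mathcal Y$ is homotopy equivalent to $\mathcal S^\circ$.

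Let $\mathcal H$ be the set of those $h$ that are positive somewhere on $\mathcal M_1$ and are

* non-positive on $\mathcal M_2$, if $q=0$;
* negative somewhere on $\mathcal M_2$, if $q\ge1$.

Let $P_h$ have the rows $h$ in $K_1$ and $-h$ in $K_2$. If $(P,h)\in\mathcal Y$, then $h\in\mathcal H$. If $h\in\mathcal H$ is a unit vector, then $(P_h,h)\in\mathcal Y$. For $(P,h)\in\mathcal Y$ put $P^t=(1-t)P+tP_h$, $0\le t\le1$. We claim that
$$\mathcal M_1(P)\subseteq\mathcal M_1(P^t)\subseteq\{x:h(x)\ge0\}.$$
The first inclusion is clear, and so is the second for $t\in\{0,1\}$. Let $0<t<1$, and suppose that $x\in\mathcal M_1(P^t)$ has $h(x)<0$. Then $a_i^T(x,1)>0$ for all $i\in K_1$. So $x\in\mathcal M_1(P)$, which contradicts $h(x)<0$.

The same argument with $-h$ applies to the second set if $q\ge1$. No row of $P^t$ is zero, since the rows indexed by $K_s$ are positive on $\operatorname{int}\mathcal M_s(P)$. Therefore $(P^t,h)\in\mathcal Y$. This deformation retracts $\mathcal Y$ onto a copy of $\mathcal H\cap S^n$, so $\mathcal S^\circ$ is homotopy equivalent to $\mathcal H$.

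(1) Consider the set of pairs $(h,x)\in\mathcal H\times\mathcal M_1$ with $h(x)>0$. It projects onto $\mathcal H$ and, by strict separation of a point from $\mathcal M_2$, onto $\mathcal M_1\setminus\mathcal M_2$. Both projections have convex fibres, and a point of a fibre remains in the fibres over nearby base points. A partition of unity gives each projection a continuous section, and segments in the fibres retract the set onto this section. So both projections are homotopy equivalences.

(2) Fix $x_0\in\operatorname{int}\mathcal M_0$. Every $h\in\mathcal H$ is non-constant. The constants $\gamma$ with $h-\gamma\in\mathcal H$ form the interval $(\inf_{\mathcal M_2}h,\ \sup_{\mathcal M_1}h)$, which contains both $0$ and $h(x_0)$. Hence $h\mapsto h-t\,h(x_0)$ retracts $\mathcal H$ onto $\{h\neq0:h(x_0)=0\}\cong\mathbb R^n\setminus\{0\}$.

(3) Here $\mathcal S^\circ=\mathcal F(\mathcal C_1,K_1)\cap\mathcal F(\mathcal C_2,K_2)$. This set is star-shaped about the matrix whose rows all equal $e_{n+1}$. □

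**Corollary 1.** *Let $q=0$ and let $C$ have $l$ rows. Then $\mathcal S^\circ$ is homotopy equivalent to the simplicial complex*
$$\Sigma=\{T\subseteq\{1,\dots,l\}:\ \exists x\in\mathcal M_1\text{ with }C_Tx>d_T\}.$$
*In particular, it has at most $l$ components. Every non-empty finite simplicial complex arises in this way for suitable data, already with $p=1$.*

*Proof.* The complex $\Sigma$ is the nerve of a cover of $\mathcal M_1\setminus\mathcal M_2$ by relatively open convex sets, so the nerve theorem [7, Corollary 4G.3] applies.

Given a complex with vertex set $\{1,\dots,n\}$, let $\mathcal M_1$ be the convex hull of the origin and the incidence vectors of its faces. Let $\mathcal M_2=\{x:x\le(1-1/n)\mathbf 1\}$. Every face belongs to $\Sigma$. Conversely, suppose that a convex combination of these vectors exceeds $1-1/n$ in all coordinates from $T$. The faces not containing $T$ have total weight less than $|T|/n\le1$, so some face contains $T$. □

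**Example 2.** Zero rows must be excluded in Theorem 6(2). Let $n=1$, $\mathcal M_1=\mathcal M_2=\mathbb R$ and $p=q=2$. The two components of $\mathcal S^\circ$ differ in which set lies on the left. Consider
$$\mathcal M_1(P)=\{x: x\ge-\delta,\ \delta x\le0\},\qquad \mathcal M_2(P)=\{x: x\le\delta,\ \delta x\ge0\},\qquad 0\le\delta\le1 .$$
These sets are always separable. The first lies on the left for $\delta>0$ and on the right for $\delta=0$. Any zero row can be deformed into $0^Tx\le1$ without changing the sets. Hence $\mathcal S$ is connected.

## 7. Application in multiobjective linear programming

Consider the problem of maximizing the vector $(Ux,Px)$ over a convex polyhedral set $\mathcal M\subseteq\mathbb R^n$. The objectives $U$ are fixed and may be absent. In this section $P\in\mathbb R^{k\times n}$ is a matrix of parametric objectives. Let $x_0\in\mathcal M$, and let $\mathcal T$ be the cone of feasible directions at $x_0$. The point $x_0$ is weakly efficient if no $y\in\mathcal T$ satisfies $Uy>0$ and $Py>0$.

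If no $y\in\mathcal T$ has $Uy>0$, then $x_0$ is weakly efficient for every $P$. In the remaining case put $\mathcal C=\{y\in\mathcal T:Uy\ge0\}$.

**Corollary 2.** *In this case, the matrices $P$ for which $x_0$ is weakly efficient form the complement of $\mathcal F(\mathcal C,K)$, and $\mathcal D(\mathcal C,K)$ describes this set. If $\mathcal C$ is pointed, for instance if $x_0$ is a vertex of $\mathcal M$, then every description contains a multiple of each member of $\mathcal D(\mathcal C,K)$.*

*Proof.* Fix $y_0\in\mathcal T$ with $Uy_0>0$. If $y\in\mathcal C$ and $Py>0$, then $y+\delta y_0$ improves all objectives for small $\delta>0$. Conversely, every direction improving all objectives lies in $\mathcal C$. The description now follows from Proposition 1. Its minimality follows from Lemmas 4 and 5(1), applied to a contact for each pair $(I,G)$. None of these results requires $\mathcal C$ to have full dimension. □

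The application in [10, Section 8] allows one parametric objective and omits the parameter values lost through the requirement of full dimension. Corollary 2 allows any number of parametric objectives and accounts for all parameter values.
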